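# Gaussian Process Bandits with Aggregated Feedback: Exact Regret at Budgets Proportional to the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget Gaussian process bandits in which each query returns a noisy average of the reward over $S$ points, and the budget $N\approx\alpha d$ is proportional to the dimension. For isotropic priors on the sphere, every $S$ and every positive noise level, we determine the optimal Bayesian regret to leading order, including the constant. It is given by a deterministic design problem, and a polynomial-time local search attains it. For noiseless averages we reduce the design problem to a one-dimensional variational formula, and show that no other linear feedback does better. The same formula gives the optimal regret of ordinary noiseless Bayesian optimisation with the squared exponential kernel on a ball. We also quantify the advantage of aggregated feedback over single point feedback.

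## 1 Introduction

An agent in a Gaussian process (GP) bandit problem spends $N$ queries on an unknown function of $d$ variables and then makes a recommendation. Zhang, Tsuchida and Ong (2022) introduced the version in which each query returns an average over $S$ representative points. They bounded the regret of a tree search, GPOO, and gave a simulation in which averaging helps. They also suggested studying other linear observations, such as derivatives. This leaves three questions. What is the best possible regret? Which policy attains it? How does it depend on the feedback?

Regret bounds for GP bandits usually fix $d$ and let $N$ grow. They give little information when there are only a few queries per variable, which is a common situation in applications. We answer the three questions in the limit $d\to\infty$, $N/d\to\alpha$.

For example, let the kernel on the unit sphere be $\xi(\langle x,x'\rangle)$, and let the averages be noiseless. We show that the largest achievable expected reward is $(W^*(\alpha)+o(1))\sqrt d$, where

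$$
W^*(\alpha)=\sup_{q}\int_0^\alpha\sqrt{\dot q(t)\,\big[\xi'(q(t))-\xi'(q(t-1))\big]}\;dt. \tag{1}
$$

The supremum is over absolutely continuous nondecreasing $q:[0,\alpha]\to[0,1)$. The subtracted term is read as zero for $t<1$.

Our **contributions** are

(i) a characterisation of the optimal regret for every $S$ and every positive noise level, with a matching algorithm (Theorem 1);

(ii) formula (1), with a converse covering all adaptive linear measurements (Theorem 2);

(iii) the exact exponential rate in $\alpha$ for long lengthscales, including the squared exponential kernel on a ball with point feedback (Corollaries 1 and 2); and

(iv) a proof that aggregation strictly helps at low noise and has vanishing benefit at high noise, for $\alpha\le1$ (Theorem 3).

## 2 Formulation and Preliminaries

### 2.1 Motivation

**Aggregated feedback.** An average over a region suppresses fine detail of the reward, which acts as noise during the early part of a search. In our regime this changes the leading constant of the regret. We therefore need upper and lower bounds that agree exactly.

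**Local search.** A budget of order $d$ is enough to estimate a few gradients. One might hope to do better by exploring many regions or by planning many steps ahead. We show that, to leading order, nothing improves on gradient steps whose lengths and query pattern are fixed in advance.

### 2.2 Problem setting

The arm space $\mathcal X$ is the unit sphere of $\mathbb R^d$. In round $t$ the agent chooses representative points $X_t=(x_{t,1},\dots,x_{t,S})\in\mathcal X^S$, with repetitions allowed, and observes

$$
Y_t=\bar F(X_t)+\epsilon_t,\qquad \bar F(X_t)=\frac1S\sum_{s=1}^S f(x_{t,s}),\qquad \epsilon_t\overset{\text{iid}}\sim\mathcal N(0,\sigma^2).
$$

After $N$ rounds it recommends $\hat X\in\mathcal X^S$. Policies may be randomised and computationally unrestricted. The case $S=1$ is the standard GP bandit. We let the agent place the representative points, so our impossibility results also cover any fixed hierarchy of cells.

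**Definition 1** (Aggregated regret; Zhang, Tsuchida and Ong 2022). With $f^*=\max_{\mathcal X}f$, the aggregated regret is $R_N=f^*-\bar F(\hat X)$.

All limits are as $d\to\infty$ with $N/d\to\alpha\in(0,\infty)$, unless stated otherwise.

### 2.3 Gaussian processes

**Assumption 1.** The function $f$ is a centred GP with known kernel $\xi(\langle x,x'\rangle)$. Here $\xi(q)=\sum_{p\ge0}a_pq^p$ does not depend on $d$ and is not affine. Its coefficients are nonnegative, and $\sum_p a_pp^\beta<\infty$ for some $\beta>0$.

Every continuous isotropic kernel that is valid on all spheres has such an expansion (Schoenberg 1942). The moment condition ensures continuous sample paths. It holds for the squared exponential kernel, $\xi(q)=e^{(q-1)/\ell^2}$, and for every Matérn kernel. The mean $\mathbb Ef^*$ has order $\sqrt d$. For rapidly decaying $a_p$, its constant is given by Chen and Sen (2017).

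We write

$$
f(x)=\langle G,\Phi(x)\rangle,\qquad \Phi(x)=\bigoplus_{p\ge0}\sqrt{a_p}\,x^{\otimes p},
$$

where $G$ has independent standard normal coordinates. This extends $f$ to the unit ball. The map $\Phi$ is bounded and uniformly continuous there. Its derivative $D(y)$ and its second derivative are bounded on each ball of radius $\rho<1$. All these bounds are independent of $d$.

The *cell* with centre $y$ is $\mathcal X(y)=\{x\in\mathcal X:\langle x-y,y\rangle=0\}$. For independent uniform $x,x'\in\mathcal X(y)$,

$$
|\mathbb E\Phi(x)-\Phi(y)|^2=\mathbb E\,\xi(\langle x,x'\rangle)-\xi(|y|^2)\to0. \tag{2}
$$

Thus $f(y)$ is asymptotically the average reward of its cell.

## 3 Algorithm: GPPA

### 3.1 Gaussian process posterior update

Append the standardised noise variables to $G$. Then $Y_t=\langle G,\psi_t\rangle$, where the *query vector* $\psi_t$ consists of $S^{-1}\sum_s\Phi(x_{t,s})$ and an entry $\sigma$ in the $t$th noise coordinate. A general *linear query* may use any vector $\psi_t$. This includes noiseless integrals, derivatives and Fourier coefficients of finite variance.

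Let $P_t$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_t$. Let $u_t$ be the Gram–Schmidt vectors, with $u_t=0$ for a redundant query. By Gaussian conditioning, the posterior mean of $f(x)$ is

$$
\langle\mu_t,\Phi(x)\rangle,\qquad \mu_t=\sum_{s\le t}g_su_s.
$$

The innovations $g_t$ are independent standard normals. The vector $u_t$ is determined by the policy's random seed and $g_1,\dots,g_{t-1}$. In particular $\mathbb E|\mu_N|^2\le N$, so $\langle\mu_N,\Phi(x)\rangle/\sqrt d$ is uniformly integrable for any random $x$ in the ball.

### 3.2 Plans and their value

**Definition 2** (Plan). A plan is a finite deterministic object in an orthogonal sum $E\oplus\mathbb R^n$. We call $E$ the *anchor space* and $\mathbb R^n$ the *local space*. The plan consists of:

- an orthonormal basis $e_1,\dots,e_J$ of $E$, and a centre $y=\sum_j\sqrt{\Delta_j}\,e_j$ with $|y|<1$;
- $M$ queries, each given by $S$ unit vectors $x_{t,s}$;
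- integer times $0=t_0\le t_1\le\dots\le t_J\le M$ such that $x_{t,s}\perp e_j$ whenever $t\le t_j$.

Write $\bar x$ for the projection of $x$ onto $E$. Define an $M\times M$ matrix $K$ and an $M\times n$ matrix $B$ by

$$
K_{tt'}=\frac1{S^2}\sum_{s,s'}\big[\xi(\langle x_{t,s},x_{t',s'}\rangle)-\xi(\langle\bar x_{t,s},\bar x_{t',s'}\rangle)\big],\qquad
B_t=\frac1S\sum_s\xi'(\langle x_{t,s},y\rangle)\,(x_{t,s}-\bar x_{t,s}).
$$

Using the submatrices for the first $t$ queries, put

$$
r(t)=\frac1n\operatorname{tr}\big[B_{1:t}^\top(K_{1:t}+\sigma^2I)^{-1}B_{1:t}\big],\qquad \delta_j=r(t_j)-r(t_{j-1}).
$$

The *cost* of the plan is $M/n$. Its *value* is $\sum_j\sqrt{\Delta_j\delta_j}$.

**Definition 3.** For $\sigma>0$, let $W_{S,\sigma}(\alpha)$ be the supremum of the values of plans with cost at most $\alpha$.

The matrix $K+\sigma^2I$ is the Gram matrix of the *reduced* query vectors, in which $\Phi(x)$ is replaced by $\Phi(x)-\Phi(\bar x)$. Hence $r(t)$ is the variance of $\nabla f(y)$ explained by the first $t$ answers, per local coordinate, when $f$ is known on $E$.

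Gaussian Process Planned Ascent (GPPA) runs many orthogonal copies of a plan.

> **Algorithm 1: GPPA**
>
> **Input:** a plan of cost at most $\alpha$, and the budget $N$.
>
> **Init:** $L=\lfloor\min\{(d-J)/n,\,N/M\}\rfloor$ and $y_0=0$. Identify $E\oplus(\mathbb R^n)^L$ with a subspace of $\mathbb R^d$. Let $x^l$ be the copy of $x$ whose local part lies in block $l$.
>
> **For** $j=1,\dots,J$:
> 1. Choose an orthogonal map $O_j$ with $O_je_i=w_i$ for $i<j$, equal to the identity on $\{e_i,w_i:i<j\}^\perp$.
> 2. Query $(O_jx^l_{t,s})_{s\le S}$ for all $t_{j-1}<t\le t_j$ and $l\le L$.
> 3. Let $h_j$ be the resulting change in the posterior mean of $\nabla f(y_{j-1})$.
> 4. Project $h_j$ onto $\{w_1,\dots,w_{j-1}\}^\perp$ and normalise it to obtain $w_j$. If $\delta_j=0$ or the projection vanishes, use a fresh standard Gaussian vector in place of $h_j$.
> 5. Set $y_j=y_{j-1}+\sqrt{\Delta_j}\,w_j$.
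>
> **Return** the cell $\mathcal X(y_J)$, with uniformly random representative points.

**Remark 1** (Comparison to GPOO). GPOO chooses among the cells of a fixed tree. GPPA constructs each new centre from the data and never revises an earlier step.

**Remark 2** (Computational complexity). For a fixed plan, the running time is $O(d^3)$, dominated by the posterior update. No acquisition function is optimised.

## 4 Theoretical Analysis for Aggregated Regret

We first show that GPPA collects the value of its plan. We then bound the reward of an arbitrary policy by an expression of the same form, and extract a plan from its queries. All proofs are in the supplementary material. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 1** (Stability). *Let $(\psi_t)_{t\le N}$ and $(\psi'_t)_{t\le N}$ have Gram matrices at least $\sigma^2I$, with $\sigma>0$. The projections onto their spans satisfy*
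$$\|P-P'\|_F^2\le2\sigma^{-2}\sum_t|\psi_t-\psi'_t|^2 .$$

**Proposition 1.** *For $\sigma>0$, GPPA satisfies $\mathbb E\bar F(\hat X)/\sqrt d\to\sum_j\sqrt{\Delta_j\delta_j}$.*

The next lemma is the main step of the converse. It follows the conditional mean of the policy's own future recommendation.

**Lemma 2** (Every policy is bounded by an ascent). *Fix $\rho\in(0,1)$ and $J\in\mathbb N$, and put $N_j=\lfloor jN/J\rfloor$. Let a policy make $N$ linear queries and output $x\in\mathcal X$, and put $y=\rho x$. There are $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_J$, where $\mathcal G_j$ contains the seed and the first $N_j$ answers, with the following properties. Define*

$$
m_j=\mathbb E[y\mid\mathcal G_j],\quad v_0=m_0,\quad v_j=m_j-m_{j-1},\quad q_j=\sum_{i\le j}|v_i|^2,\quad r_j=\frac1d\|P_{N_j}D(y)\|_F^2 .
$$

*Then, with $C$ depending only on $\xi,\rho,\alpha$:*

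*(a) $\|\operatorname{Cov}(y\mid\mathcal G_j)\|_{\rm op}=o_P(1)$ and $q_j=|m_j|^2+o_P(1)$;*

*(b) $\|P_{N_j}(D(m_i)-D(m_j))\|_F=o_P(\sqrt d)$ for $i\ge j$;*

*(c) $0\le r_j-r_{j-1}\le C/J$ for large $d$, and*

$$
\frac{\langle\mu_N,\Phi(y)\rangle}{\sqrt d}\le\sum_{j=1}^J\sqrt{(q_j-q_{j-1})(r_j-r_{j-1})}+\frac C{\sqrt J}+o_P(1).
$$

**Theorem 1** (Optimal aggregated regret). *Under Assumption 1, for every $S\ge1$, $\sigma>0$ and $\alpha>0$,*

$$
\inf_{\text{policies}}\mathbb ER_N=\mathbb Ef^*-\big(W_{S,\sigma}(\alpha)+o(1)\big)\sqrt d .
$$

*For each $\varepsilon>0$, GPPA with a suitable plan, independent of $d$, is within $\varepsilon\sqrt d$ of optimal for large $d$.*

For noiseless averages the best plans are explicit. They visit the coordinates cyclically, measure one partial derivative of the cell average, and move in proportion to the newly revealed part. One cycle takes $d$ queries, which explains the delay of one unit in (1).

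**Theorem 2** (Noiseless averages are the best linear feedback). *Under Assumption 1:*

*(a) every policy with linear queries satisfies $\limsup\mathbb E\bar F(\hat X)/\sqrt d\le W^*(\alpha)$;*

*(b) $W_{S,\sigma}(\alpha)\to W^*(\alpha)$ as $S\to\infty$ and $\sigma\to0$.*

*Consequently, if noiseless averages over finite sets of any size are available, the optimal regret is $\mathbb Ef^*-(W^*(\alpha)+o(1))\sqrt d$.*

**Corollary 1** (Small and large budgets).

*(a) For $\alpha\le1$, $W^*(\alpha)=\sqrt{\alpha(\xi(1)-\xi(0))}$.*

*(b) Suppose $\xi''(1)<\xi'(1)<\infty$. Then $\mathbb Ef^*/\sqrt d\to\sqrt{\xi'(1)}$. As $\alpha\to\infty$,*

$$
\sqrt{\xi'(1)}-W^*(\alpha)=e^{-(\gamma+o(1))\alpha},\qquad\text{where }\gamma>0\text{ solves }\ \frac{e^\gamma-1}\gamma=\frac{\xi'(1)}{\xi''(1)} .
$$

**Corollary 2** (Squared exponential kernel on a ball). *Let the arm space be the unit ball, with kernel $e^{-|x-x'|^2/(2\ell^2)}$ and noiseless point queries. The optimal expected reward is $(W^*(\alpha)+o(1))\sqrt d$, with $\xi(q)=e^{(q-1)/\ell^2}$. If $\ell>1$, the optimal simple regret divided by $\mathbb Ef^*$ converges as $d\to\infty$. As $\alpha\to\infty$, this limit is $e^{-(\gamma+o(1))\alpha}$, where $(e^\gamma-1)/\gamma=\ell^2$.*

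## 5 Single Point versus Aggregated Feedback

Zhang, Tsuchida and Ong (2022) compared different values of $S$ by simulation. Theorem 1 allows a comparison of the optimal policies. Put

$$
\kappa(q)=\max_{0\le s\le1}(1-s)\,\xi'(\sqrt{qs})^2,\qquad \mathcal I=\int_0^1\kappa(q)\,dq .
$$

**Theorem 3.** *Let $\alpha\le1$.*

*(a) Suppose $a_1,a_3>0$ and $\xi'(1)<\infty$. There is $c>0$, depending only on $\xi$, such that for all $S$,*

$$
\sup_{\sigma>0}W_{S,\sigma}(\alpha)^2\le W^*(\alpha)^2-\frac{c\,\alpha}S,\qquad
\liminf_{\sigma\to0}W_{S,\sigma}(\alpha)^2\ge W^*(\alpha)^2-\frac{\xi'(1)\,\alpha}S .
$$

*(b) For all $S$ and all $\sigma>0$,*

$$
\frac{\alpha\,\mathcal I}{\sigma^2+\xi(1)}\le W_{S,\sigma}(\alpha)^2\le\frac{\alpha\,\mathcal I}{\sigma^2}.
$$

Part (a) covers the squared exponential kernel and Matérn kernels with $\nu>1$. At low noise and large $S$, aggregated feedback on the sphere beats every point-feedback policy by a margin of order $\sqrt d$. By part (b), the relative advantage vanishes as $\sigma\to\infty$.

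The domain also matters. In Corollary 2, a point query at the centre of a cell already reveals its average asymptotically, so aggregation gives no gain.

## 6 Related Work

**Gaussian process bandits.** Srinivas et al. (2010), Scarlett (2018) and Iwazaki (2025) bound the regret as the budget grows in fixed dimension. Zhang, Tsuchida and Ong (2022) do so for aggregated feedback. Singhvi, Zou and Bhattacharjee (2026) find the exact Bayes regret at proportional horizons for linear bandits with fresh random candidate actions. In their model all policies learn at the same asymptotic rate. Here the reward is nonlinear, and the choice of queries determines what is learned.

**Local Bayesian optimisation.** Local methods perform well in high dimension (Eriksson et al. 2019). The closest algorithm to GPPA is that of Müller, von Rohr and Trimpe (2021), which chooses queries to reduce the posterior variance of the gradient. Wu et al. (2023) analyse its convergence to stationary points. Benning and Döring (2026) show that gradient span algorithms have deterministic limiting performance on isotropic GPs. These works study particular algorithms or classes of algorithms. Our results concern the optimum over all policies.

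**Spin glasses and measure decompositions.** Our prior is a spherical mixed spin glass. The idea of moving outwards from the origin by orthogonal increments is due to Subag (2021). Montanari (2019) and El Alaoui, Montanari and Sellke (2021) developed versions based on gradients. Huang and Sellke (2022, 2023) determined the threshold for Lipschitz algorithms, and a functional of the form $\int\sqrt{dq\,dr}$ appears in their multi-species formula. These thresholds do not involve a budget of scalar queries. The weak Gaussian observation used to prove Lemma 2 comes from Eldan (2020) and El Alaoui and Montanari (2022).

## 7 Conclusion and future work

At budgets proportional to the dimension, the Bayes-optimal fixed-budget problem reduces to deterministic experimental design, and local search is optimal to leading order.

The formula $W_{S,\sigma}$ is a supremum over plans of unbounded size. We do not have a closed form for it at general $S$ and $\sigma$, nor a bound on the size of near-optimal plans. Theorem 1 does not cover exactly zero noise with fixed $S$. The cube, anisotropic priors and cumulative regret also remain to be treated.

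---

# Supplementary Materials

## A Supplementary Theoretical Analysis

The proofs follow the order of the statements. Constants $c,C$ may change from line to line and never depend on $d$.

### A.1 Proof of Lemma 1

Let $A,A'$ have columns $\psi_t,\psi'_t$. The columns of $A(A^\top A)^{-1/2}$ form an orthonormal basis of the range of $P$, and $(I-P')A'=0$. Hence

$$
\|(I-P')P\|_F=\|(I-P')(A-A')(A^\top A)^{-1/2}\|_F\le\|A-A'\|_F/\sigma .
$$

The same bound holds with $P$ and $P'$ exchanged. Finally, $\|P-P'\|_F^2=\|(I-P')P\|_F^2+\|(I-P)P'\|_F^2$. ∎

### A.2 Proof of Proposition 1

The algorithm makes at most $LM\le N$ queries, and $Ln/d\to1$. Let $P^j$ be the query projection after stage $j$, and let $\mu^j$ be the increment of $\mu$ during that stage. Fix $j$ and put $D=D(y_{j-1})$.

The queries of a stage are chosen before any of its answers. So, given the past, $h_j=D^\top\mu^j$ is centred Gaussian with covariance $D^\top(P^j-P^{j-1})D$. This covariance has bounded operator norm.

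**Step 1: its trace is $d\delta_j+o(d)$.** In every stage $i\le j$, replace $O_ix^l$ by $O_jx^l$. The two maps agree on the anchor part of $x$. The operator $O_i-O_j$ has rank at most $2J$ and norm at most $2$, and the local parts of the copies are orthogonal. Thus $\sum_l|(O_i-O_j)x^l|^2\le8J$.

By uniform continuity of $\Phi$, the squared changes in the query vectors sum to $o(d)$. By Lemma 1, the projections change by $o(\sqrt d)$ in Frobenius norm.

After applying $O_j^{-1}$, we have $L$ exact copies of the plan up to time $t_j$. For $i\in\{j-1,j\}$, add the vectors $S^{-1}\sum_s\Phi(\bar x_{t,s})$, $t\le t_i$, to the span of the first $i$ stages. This changes $\|P^iD\|_F^2$ by $O(1)$.

The enlarged span is the orthogonal sum of the span of the added vectors and $L$ copies of the reduced span. Each copy explains gradient variance $n\,r(t_i)$ in its own block and none in the other blocks. Here we use that these queries are orthogonal to $e_j,\dots,e_J$, so the final centre and the current centre give the same rows of $B$. The anchor directions contribute $O(1)$. Hence $\|P^iD\|_F^2=d\,r(t_i)+o(d)$, as required.

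**Step 2: the directions $w_j$.** Step 1 and Chebyshev's inequality give $|h_j|^2=d\delta_j+o_P(d)$. The projection of $h_j$ onto the earlier directions is $O_P(1)$. Therefore, whether or not $\delta_j=0$,

$$
\langle h_j,w_j\rangle=\sqrt{d\delta_j}+o_P(\sqrt d). \tag{3}
$$

With probability tending to one, $w_j$ is a conditionally centred Gaussian vector of bounded covariance, divided by a norm of order $\sqrt d$. A union bound gives

$$
\max_x|\langle x,w_j\rangle|=O_P\big(\sqrt{\log d/d}\big),\qquad \langle h_i,w_j\rangle=o_P(\sqrt d)\quad(i<j). \tag{4}
$$

The maximum is over all representative points of stages $1,\dots,j$.

**Step 3: the reward.** Put $z=y_J-y_{j-1}$ and $R=\Phi(y_J)-\Phi(y_{j-1})-Dz$. For a unit vector $x$, Taylor's theorem for $\xi$ gives $|\langle\Phi(x),R\rangle|\le C\langle x,z\rangle^2$. Summing over the queries of the first $j$ stages and using (4),

$$
|P^jR|^2\le\sigma^{-2}\sum_t\langle\psi_t,R\rangle^2=O_P(\log^2d/d).
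$$

Thus $\langle\mu^j,R\rangle=o_P(\sqrt d)$. Also, $\langle\mu^j,\Phi(y_{j-1})\rangle$ is centred with variance at most $\xi(1)$. By (3) and (4),

$$
\langle\mu^j,\Phi(y_J)\rangle=\langle h_j,z\rangle+o_P(\sqrt d)=\sqrt{d\,\Delta_j\delta_j}+o_P(\sqrt d).
$$

Sum over $j$, and apply (2) and uniform integrability. ∎

This proof only needs the query points to lie in the closed unit ball. We use this in Corollary 2.

### A.3 Proof of Lemma 2

**Step 1: a weak observation of the output.** Let $U=\sqrt\lambda\,y+Z$, where $Z$ is an independent standard Gaussian vector. Let $\mathcal G_j$ be generated by $U$, the seed and the first $N_j$ answers. Put $\Sigma_j=\operatorname{Cov}(y\mid\mathcal G_j)$. The policy does not see $U$. Note that $m_J=y$ and $|m_j|\le\rho$.

We use the following identity (Payaró and Palomar 2009; see also El Alaoui and Montanari 2022). For a bounded random vector $y$, the covariance $\Sigma=\operatorname{Cov}(y\mid\sqrt\lambda\,y+Z)$ satisfies

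$$
\frac{d}{d\lambda}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\operatorname{tr}\Sigma^2 .
$$

Apply it conditionally on the seed and the first $N_j$ answers, and integrate over $0\le\lambda\le\frac14\log d$. Since $\operatorname{tr}\Sigma_j\le1$, some $\lambda$ in this interval satisfies

$$
\sum_{j=0}^J\mathbb E\operatorname{tr}\Sigma_j^2\le\frac{4(J+1)}{\log d}.
$$

Fix this $\lambda$. Given $\mathcal G_j$, every increment $m_i-m_j$ with $i\ge j$ is centred with covariance at most $\Sigma_j$. In particular $\langle v_i,v_j\rangle=o_P(1)$ for $i\ne j$. This proves (a).

**Step 2: past queries do not see future increments.** Fix $i\ge j$. Put $z=m_i-m_j$ and $T_p=m_i^{\otimes p}-m_j^{\otimes p}$. Let primes denote a conditionally independent copy given $\mathcal G_j$. Then

$$
\langle T_p,T_p'\rangle=\langle m_i,m_i'\rangle^p-\langle m_i,m_j\rangle^p-\langle m_j,m_i'\rangle^p+|m_j|^{2p}.
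$$

Its absolute value is at most $2p(|\langle z,z'\rangle|+|\langle z,m_j\rangle|+|\langle z',m_j\rangle|)$. Each of these three inner products has conditional second moment at most $\|\Sigma_j\|_{\rm op}$.

Define $\varepsilon_p^2=\|\mathbb E[T_pT_p^\top\mid\mathcal G_j]\|_{\rm op}$. Bounding the operator norm by the Frobenius norm gives

$$
\varepsilon_p^4\le\mathbb E[\langle T_p,T_p'\rangle^2\mid\mathcal G_j]=o_P(1).
$$

We also have $\varepsilon_p\le2\rho^p$.

In degree $p$, the operator $D(m_i)-D(m_j)$ inserts its argument into $T_{p-1}$ at each of $p$ positions, sums the results, and multiplies by $\sqrt{a_p}$. So for any $\mathcal G_j$-measurable vector $u$, Minkowski's inequality gives

$$
\mathbb E\big[\langle u,\Phi(m_i)-\Phi(m_j)\rangle^2\mid\mathcal G_j\big]^{1/2}\le|u|\sum_p\sqrt{a_p}\,\varepsilon_p,
$$

$$
\mathbb E\big[|(D(m_i)-D(m_j))^\top u|^2\mid\mathcal G_j\big]^{1/2}\le|u|\sum_{p\ge1}p\sqrt{a_p}\,\varepsilon_{p-1}.
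$$

Both sums are $o_P(1)$ by dominated convergence. Squaring the second bound and summing over $u=u_1,\dots,u_{N_j}$ proves (b).

Put $\mu^j=\mu_{N_j}-\mu_{N_{j-1}}$, so that $|\mu^j|^2\le N/J+o_P(d)$. The first bound with $u=\mu^j$ and $i=J$ gives

$$
\langle\mu^j,\Phi(y)-\Phi(m_j)\rangle=o_P(\sqrt d). \tag{5}
$$

**Step 3: the observation $U$ barely biases the innovations.** Let $\mathbb Q$ be the law under which $U$ is a standard Gaussian vector independent of the policy's run. Keep each $m_j$ the same function of $U$ and the history. The likelihood ratio of the true law to $\mathbb Q$ has second moment $e^{\lambda\rho^2}\le d^{1/4}$. Thus every random variable $V$ satisfies

$$
\mathbb E|V|\le d^{1/8}(\mathbb E_{\mathbb Q}V^2)^{1/2}. \tag{6}
$$

Under $\mathbb Q$, the $g_t$ remain innovations when $U$ is revealed at the start. By Bessel's inequality, $\mathbb E_{\mathbb Q}\langle\mu^j,\Phi(m_{j-1})\rangle^2\le\xi(1)$. So (6) gives

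$$
\langle\mu^j,\Phi(m_{j-1})\rangle=o_P(\sqrt d). \tag{7}
$$

For $N_{j-1}<t\le N_j$, put $b_t=D(m_{j-1})^\top u_t$ and $H_t=\sum_{N_{j-1}<s\le t}g_sb_s$. Under $\mathbb Q$, the process $|H_t|^2-\sum_{s\le t}|b_s|^2$ is a martingale with increments

$$
2g_t\langle H_{t-1},b_t\rangle+(g_t^2-1)|b_t|^2 .
$$

Bessel's inequality gives $\sum_t\langle w,b_t\rangle^2\le C|w|^2$ for every $w$. Also $\mathbb E_{\mathbb Q}|H_t-H_s|^2\le C(t-s)$.

Split the time interval into $O(\sqrt N)$ pieces of length at most $\sqrt N$. On a piece starting just after time $s$,

$$
\mathbb E_{\mathbb Q}\sum_t\langle H_{t-1},b_t\rangle^2\le C\,\mathbb E_{\mathbb Q}|H_s|^2+C\sum_t\mathbb E_{\mathbb Q}|H_{t-1}-H_s|^2\le CN .
$$

The martingale therefore has final variance $O(N^{3/2})$. By (6), its final value is $o_P(d)$ under the true law. Writing $\Pi_j=P_{N_j}-P_{N_{j-1}}$, we obtain

$$
|D(m_{j-1})^\top\mu^j|=\|\Pi_jD(m_{j-1})\|_F+o_P(\sqrt d). \tag{8}
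$$

**Step 4: conclusion.** By (5), (7), (8) and Taylor's theorem,

$$
\langle\mu^j,\Phi(y)\rangle\le|v_j|\,\|\Pi_jD(m_{j-1})\|_F+C|v_j|^2\sqrt{N/J}+o_P(\sqrt d).
$$

The projection $\Pi_j$ has rank at most $\lceil N/J\rceil$. Hence $r_j-r_{j-1}=\|\Pi_jD(y)\|_F^2/d\le C/J$. Replacing $m_{j-1}$ first by $m_j$ and then, using (b), by $y$ gives

$$
\|\Pi_jD(m_{j-1})\|_F\le\sqrt{d(r_j-r_{j-1})}+C|v_j|\sqrt{N/J}+o_P(\sqrt d).
$$

Sum over $j$ and use $\sum_j|v_j|^2\le1+o_P(1)$. This proves (c). ∎

### A.4 Proof of Theorem 1

Proposition 1 gives achievability. For the converse, replace $\hat X$ by a uniformly chosen representative $x$, and include this choice in the seed. The expected reward is unchanged.

As $\rho\to1$, $|\Phi(x)-\Phi(\rho x)|\to0$ uniformly. By Lemma 2 and uniform integrability, it therefore suffices to show, for fixed $\rho$ and $J$, that

$$
\Gamma:=\sum_{j=1}^J|v_j|\sqrt{r_j-r_{j-1}}\le W_{S,\sigma}(\alpha)+C/\sqrt J+o_P(1).
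$$

We then let $J\to\infty$ and $\rho\to1$.

We will use one elementary bound. Replacing every $r_j$ by $(r_j-\eta)_+$ reduces the increments by nonnegative amounts of total at most $\eta$. When $q_J\le1$, Cauchy–Schwarz gives

$$
\Gamma\le\sum_j|v_j|\sqrt{(r_j-\eta)_+-(r_{j-1}-\eta)_+}+\sqrt\eta . \tag{9}
$$

**Step 1: the anchors.** Choose $\varepsilon_d\to0$ so slowly that $\|\Sigma_j\|_{\rm op}=o_P(\varepsilon_d^2)$ for all $j$. Consider an index $j\ge1$ with $|v_j|\ge\varepsilon_d$. By the conditional covariance bound, $v_j/|v_j|$ has inner product $o_P(1)$ with each earlier normalised increment. Its squared inner products with the points of the first $N_{j-1}$ queries sum to $o_P(d)$.

Apply Gram–Schmidt to the vectors $v_j/|v_j|$ with $0\le j\le J$ and $|v_j|\ge\varepsilon_d$, and call the results $e_j$. Each vector moves by $o_P(1)$. For every other index, let $e_j$ be a new coordinate direction added to $\mathbb R^d$.

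The centre $y'=\sum_{j=0}^J|v_j|e_j$ is within $o_P(1)$ of $y$. In particular $|y'|<1$ with probability tending to one. Take the orthogonal complement of the anchors as the local space. Pad it with unused coordinates to dimension $n=\lceil\max\{d,N/\alpha\}\rceil$, so that $n/d\to1$.

**Step 2: the queries.** For a query with $N_{i-1}<t\le N_i$, remove from each point its components along $e_j$ for $j>i$, and renormalise. If nothing remains, use any local unit vector. The mean squared displacement is $o_P(1)$. Hence the query vectors satisfy $\sum_t|\psi_t-\psi_t'|^2=o_P(d)$.

By Lemma 1, the first $N_j$ modified queries explain variance $r_j+o_P(1)$ per local coordinate of $\nabla f(y')$. Passing to reduced vectors decreases the Gram matrix in the positive semidefinite order and leaves $B$ unchanged. So the function $r(\cdot)$ of Definition 2 satisfies

$$
r(N_j)\ge r_j-o_P(1).
$$

Each single query increases $r(\cdot)$ by $O(1/d)$.

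**Step 3: the times.** Take $\eta=2C/J$, with $C$ from Lemma 2(c). Assign time $0$ to $e_0$. For $j\ge1$, let $t_j$ be the first $t\ge0$ with $r(t)\ge r_j-\eta$.

Since $r_j-r_{j-1}\le\eta/2$, we have $t_j\le N_{j-1}$ for all $j$, with probability tending to one. On this event, the queries up to time $t_j$ are orthogonal to $e_j$. We have therefore constructed a plan of cost at most $\alpha$, and it satisfies

$$
r(t_j)=(r_j-\eta)_++O(1/d).
$$

Its value is at most $W_{S,\sigma}(\alpha)$. The required bound follows from (9). ∎

### A.5 Proof of Theorem 2

We use a comparison principle. Let $\chi\ge0$ be bounded, nondecreasing and Lipschitz. By Picard iteration, the equation

$$
r(t)=\int_{(t-1)_+}^t\chi(r(s))\,ds \tag{10}
$$

has a unique solution, and this solution is Lipschitz. A subsolution lies below a supersolution, by Grönwall's inequality applied to the positive part of their difference. The same holds when the inequalities are assumed only for $t\ge1$ and the two functions are ordered on $[0,1]$. For $h>0$ the shift $r(\cdot+h)$ is a supersolution, so the solution is nondecreasing.

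**Part (a), Step 1: a constraint on the explained variance.** Use the notation of Lemma 2. Put $D_j=D(m_j)$ and

$$
A_j=D_j^\top(I-P_{N_j})D_j\succeq0,\qquad c_0=\xi'(q_0),\qquad c_j=\xi'(q_j)-\xi'(q_{j-1}).
$$

The matrix $D_j^\top D_j$ equals $\xi'(|m_j|^2)I$ plus a bounded matrix of rank one. By Lemma 2(a) and (b), up to errors of trace norm $o_P(d)$,

$$
A_0=c_0I,\qquad D_j^\top(I-P_{N_{j-1}})D_j=A_{j-1}+c_jI .
$$

We obtain $A_j$ from $D_j^\top(I-P_{N_{j-1}})D_j$ by subtracting a matrix of rank at most $n_j=N_j-N_{j-1}$.

Let $s_j(k)$ be the sum of the $k$ smallest eigenvalues of $A_j$. This sum is 1-Lipschitz in trace norm. Eigenvalue interlacing and $A_j\succeq0$ give

$$
s_j(k)\ge s_{j-1}\big((k-n_j)_+\big)+c_j(k-n_j)_+-o_P(d).
$$

Iterating from $k=d$, with $N_{-1}=0$, gives

$$
\operatorname{tr}A_j\ge\sum_{i=0}^jc_i\,(d-N_j+N_{i-1})_+-o_P(d).
$$

By Lemma 2(b), $r_j=\xi'(q_j)-\operatorname{tr}A_j/d+o_P(1)$. Put $\tau_j=j\alpha/J$, and let $\bar q=q_i$ on $(\tau_{i-1},\tau_i]$. We have shown that

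$$
r_j\le\int_{(\tau_j-1)_+}^{\tau_j}\xi'(\bar q(s))\,ds+o_P(1).
$$

Let $q(\cdot)$ and $r(\cdot)$ interpolate $q_j$ and $(r_j-\eta)_+$ linearly between the times $\tau_j$. Replacing $\bar q$ by $q$ changes the integral by at most $C/J$. Both the integral and $r(\cdot)$ are $C$-Lipschitz in time. So, taking $\eta=C'/J$ with $C'$ large enough, we have with probability tending to one

$$
r(t)\le\int_{(t-1)_+}^t\xi'(q(s))\,ds\qquad\text{for all }t\in[0,\alpha]. \tag{11}
$$

By (9), $\Gamma\le\int_0^\alpha\sqrt{\dot q\,\dot r}\,dt+\sqrt\eta$.

**Part (a), Step 2: the constraint may be taken to be tight.** For $u\ge0$ define

$$
Q_0(u)=\max\{q(t):r(t)\le u\},\qquad Q_h(u)=\frac1h\int_u^{u+h}Q_0 .
$$

The function $Q_0$ is nondecreasing and piecewise linear, with finitely many jumps. It satisfies $\int_0^{r(\alpha)}\sqrt{Q_0'}=\int_0^\alpha\sqrt{\dot q\,\dot r}$. The function $Q_h$ is nondecreasing and Lipschitz, and $Q_0\le Q_h\le q(\alpha)<1$.

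Let $\tilde r$ solve (10) with $\chi=\xi'\circ Q_h$. By (11), $r$ is a subsolution, so $\tilde r\ge r$. The path $\tilde q=Q_h(\tilde r)$ is admissible in (1), and the bracket in (1) equals $\dot{\tilde r}$. Therefore

$$
W^*(\alpha)\ge\int_0^{\tilde r(\alpha)}\sqrt{Q_h'}\ge\int_0^{r(\alpha)}\sqrt{Q_h'} .
$$

Letting $h\to0$ and applying Fatou's lemma gives $\int_0^\alpha\sqrt{\dot q\,\dot r}\le W^*(\alpha)$.

Now apply Lemma 2(c), with $\rho$ close to one and then $J$ large. For every $\varepsilon>0$,

$$
\mathbb P\big(\langle\mu_N,\Phi(x)\rangle>(W^*(\alpha)+\varepsilon)\sqrt d\,\big)\to0. \tag{12}
$$

Uniform integrability proves (a).

**Part (b).** By (a) and Theorem 1, $W_{S,\sigma}\le W^*$. For the other direction, take a path $q$ in (1). By adding $\varepsilon(1+t)$ and using Fatou's lemma, we may assume that $q$ is positive and strictly increasing.

Fix $n$, and put $M=\lfloor\alpha n\rfloor$ and $q_j=q(j/n)$. Use the following anchors:

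- $e'_1,\dots,e'_S$, each with step length $0$ and time $0$;
- $e_0$, with squared step length $q_0$ and time $0$;
- $e_j$ for $1\le j\le M$, with squared step length $q_j-q_{j-1}$ and time $j$.

Let $y_j$ be the sum of the steps through $e_j$. Let $z_j$ be the local basis vector with index $j$ modulo $n$. For small $\zeta>0$, query $j$ uses the points

$$
y_{j-1}+\zeta z_j+\sqrt{1-q_{j-1}-\zeta^2}\;e'_s,\qquad s=1,\dots,S. \tag{13}
$$

The feature components involving different $e'_s$ are orthogonal. So, apart from its noise coordinate, the reduced query vector is

$$
\Phi(y_{j-1}+\zeta z_j)-\Phi(y_{j-1})+O(S^{-1/2}).
$$

Let $S\to\infty$ and $\sigma\to0$, divide by $\zeta$, and then let $\zeta\to0$. The vector converges to $D(y_{j-1})z_j$.

For a local unit vector $z$, the sequence $\partial_zf(y_i)$ has covariance $\xi'(q_{\min(i,i')})$. It therefore has independent increments of positive variance. The sequences for orthogonal $z$ are independent. In particular the limiting query vectors are linearly independent, so their projections are the limits of the plan's projections. This gives

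$$
\delta_j\to\frac{\xi'(q_{j-1})-\xi'(q_{j-1-n})}{n},
$$

where the subtracted term is zero for $j\le n$.

Finally let $n\to\infty$. The difference quotients of $q$ converge to $\dot q$ almost everywhere. By Fatou's lemma, the limit inferior of the plan values is at least the integral in (1). This proves (b).

The last claim of the theorem follows because an agent with noiseless averages can add noise itself. ∎

### A.6 Proof of Corollary 1

**(a)** For $\alpha\le1$ the integrand in (1) is $\sqrt{\frac d{dt}\xi(q(t))}$. Cauchy–Schwarz gives the upper bound. Paths along which $\xi(q(t))$ is affine approach it.

**(b)** Rescale so that $\xi'(1)=1$, and put $\theta=\xi''(1)\in(0,1)$. The function $\omega(u)=1-\xi'(1-u)$ is increasing and concave, with $\omega(0)=0$ and $\omega'(0)=\theta$. The definition of $\gamma$ says that $e^{-\gamma t}$ solves $u(t)=\theta\int_{t-1}^tu$.

*Achievability.* Let $q$ solve (10) with $\chi(u)=\xi'(\min\{u,1\})$. It never reaches $1$, since this would require $q=1$ on the whole preceding unit interval. Its value in (1) is $q(\alpha)$. For $t\ge1$,

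$$
1-q(t)=\int_{t-1}^t\omega(1-q)\le\theta\int_{t-1}^t(1-q).
$$

Comparison gives $1-q(t)\le e^{-\gamma(t-1)}$. Hence $1-W^*(\alpha)\le e^{-\gamma(\alpha-1)}$.

*Converse.* Let $\alpha\ge1$, and let a path $q$ have value $1-\Lambda$. Put

$$
r(t)=\int_{(t-1)_+}^t\xi'(q),\qquad u=1-q,\qquad v=1-r .
$$

Cauchy–Schwarz on $[0,t]$ and on $[t,\alpha]$ gives, at every time $t$,

$$
1-\Lambda\le\sqrt{qr}+\sqrt{uv}\le1-\tfrac12(\sqrt u-\sqrt v)^2 .
$$

Likewise $1-\Lambda\le\sqrt{r(\alpha)}$, so $v(\alpha)\le2\Lambda$.

Fix $0<\theta'<\theta''<\theta$. From $\sqrt v\le\sqrt u+\sqrt{2\Lambda}$ we get $u\ge(\theta'/\theta'')v-C\Lambda$. Also $\omega(u)\ge\theta''\min\{u,c\}$ for some $c\in(0,1/2)$. Hence, for $t\ge1$,

$$
v(t)=\int_{t-1}^t\omega(u)\ge\theta'\int_{t-1}^t\min\{v,c\}-C\Lambda .
$$

The constants do not depend on $q$ or $\alpha$. Put $\tilde v=v+C\Lambda/(1-\theta')$. Then $\tilde v(t)\ge\theta'\int_{t-1}^t\min\{\tilde v,c\}$ for $t\ge1$.

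Since $v\ge1/2$ on $[0,1/2]$, we have $\tilde v(1)\ge c_1:=\theta'c/2$. As $\tilde v$ is nonincreasing, $\tilde v\ge c_1$ on $[0,1]$. Comparison gives $\tilde v(t)\ge c_1e^{-\gamma't}$, where $\theta'(e^{\gamma'}-1)=\gamma'$. At $t=\alpha$ this gives $\Lambda\ge c_2e^{-\gamma'\alpha}$. Let $\theta'\uparrow\theta$.

*The maximum.* On the sphere, $\mathbb E(f(x)-f(x'))^2\le\xi'(1)|x-x'|^2$. The Sudakov–Fernique inequality gives $\mathbb Ef^*\le\sqrt{\xi'(1)d}$. Theorem 2 gives $\liminf\mathbb Ef^*/\sqrt d\ge W^*(\alpha)$ for every $\alpha$. Let $\alpha\to\infty$. ∎

### A.7 Proof of Corollary 2

With $\xi(q)=e^{(q-1)/\ell^2}$, the process $e^{(1-|x|^2)/(2\ell^2)}f(x)$ has the stated kernel on the ball. So a noiseless point query reveals $f(x)$, also at interior points.

Replace (13) by the single point $y_{j-1}+\zeta z_j$, and add a small artificial noise. Proposition 1 and the proof of Theorem 2(b) show that $W^*(\alpha)$ is achievable.

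For the converse, round the norm of the recommendation to a multiple $R$ of $1/k$ in $(0,1]$. This changes its feature vector by at most $1/(k\ell)$. On the sphere of radius $R$, the kernel has profile $\xi_R(q)=\xi(1-R^2+R^2q)$. The substitution $q\mapsto1-R^2+R^2q$ in (1) shows that $W^*$ for $\xi_R$ is at most $W^*$ for $\xi$.

Apply (12) to the direction of the recommendation, once for each of the $k$ radii. Take a union bound, use uniform integrability, and let $k\to\infty$.

The last claim follows from Corollary 1(b), since $\xi'(1)/\xi''(1)=\ell^2$. The Sudakov–Fernique bound $\mathbb Ef^*\le\sqrt d/\ell$ also holds on the ball. ∎

### A.8 Proof of Theorem 3

For a plan, write $y_j=\sum_{i\le j}\sqrt{\Delta_i}\,e_i$, $q_j=|y_j|^2$ and $\alpha_j=(t_j-t_{j-1})/n$.

**Lower bounds.** Since $\alpha\le1$, each query can have its own local direction. Then $K$ is diagonal. Suppose each query of stage $j$ has $|B_t|^2/(K_{tt}+\sigma^2)=k_j$. Choose $\alpha_j$ asymptotically proportional to $k_j\Delta_j$ and let $n\to\infty$. The squared value tends to $\alpha\sum_jk_j\Delta_j$.

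For (a), use queries of the form (13) at a centre of squared norm $q$. As $\sigma\to0$ and then $\zeta\to0$, the ratio $k_j$ tends to

$$
\frac{\xi'(q)^2}{\xi'(q)+(\xi'(1)-\xi'(q))/S}\ge\xi'(q)-\frac{\xi'(1)}S .
$$

For (b), repeat $S$ times the point $\sqrt s\,y_{j-1}/|y_{j-1}|+\sqrt{1-s}\,z$. Here $z$ is the query's local direction and $s$ attains $\kappa(q_{j-1})$. If $y_{j-1}=0$, take $s=0$. Then $k_j\ge\kappa(q_{j-1})/(\sigma^2+\xi(1))$.

Refining the grid $(q_j)$ proves both lower bounds.

**Upper bound in (b).** A point $x$ of stage $j$ satisfies $|\langle x,y\rangle|\le\sqrt{q_{j-1}}\,|\bar x|$. So $|B_t|^2\le\kappa(q_{j-1})$ in that stage. Since $K\succeq0$, for every $j$,

$$
\sum_{i\le j}\delta_i\le\sigma^{-2}\sum_{i\le j}\kappa(q_{i-1})\,\alpha_i .
$$

Initial stages with $\kappa(q_{j-1})=0$ have $\delta_j=0$ and may be ignored. Since $\kappa$ is nondecreasing, summation by parts gives $\sum_j\delta_j/\kappa(q_{j-1})\le\alpha/\sigma^2$. By Cauchy–Schwarz, the squared value is at most

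$$
\frac\alpha{\sigma^2}\sum_j\kappa(q_{j-1})\Delta_j\le\frac{\alpha\,\mathcal I}{\sigma^2}.
$$

**Upper bound in (a).** Let $u_t$ be the Gram–Schmidt vectors of the reduced queries, and restrict $D(\cdot)$ to the local space. There, $D(y_j)^\top D(y_j)=\xi'(q_j)I$. For $t$ in stage $j$, put

$$
b_t=D(y)^\top u_t=D(y_{j-1})^\top u_t,\qquad \eta_t=\frac{|b_t|^2}{\xi'(q_{j-1})},\qquad u_t^\perp=u_t-\frac{D(y_{j-1})b_t}{\xi'(q_{j-1})}.
$$

Then $|u_t^\perp|^2=1-\eta_t$ and $r(t)-r(t-1)=|b_t|^2/n$.

Let $j^*$ be the last stage with $q_{j^*-1}\le1/2$, and put $M'=t_{j^*}$. We claim that

$$
\sum_{t\le M'}\eta_t\le(1-c/S)\,M' . \tag{14}
$$

Consider a tensor $T$ with one local factor and one feature factor. View its degree-one part $T_1$ as a square matrix. View its degree-three part $T_3$, which has four indices, as a square matrix indexed by pairs. Ignoring the noise coordinates, define

$$
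\mathcal L(T)=a_1^{-1/2}\operatorname{tr}T_1-a_3^{-1/2}\operatorname{tr}T_3 .
$$

For local $b$ we have $\mathcal L(b\otimes\Phi(x))=\langle b,x\rangle(1-|x|^2)$. This vanishes when $x$ is a unit vector and when $x$ lies in the anchor space. Hence $\mathcal L(b_t\otimes u_t)=0$. Differentiating in $x$ gives $\mathcal L(b\otimes D(y_j)b)=|b|^2(1-q_j)$. So $T=\sum_{t\le M'}b_t\otimes u_t^\perp$ satisfies

$$
|\mathcal L(T)|\ge\tfrac12\sum_{t\le M'}\eta_t .
$$

The vectors $u_1,\dots,u_{M'}$ involve at most $2SM'$ feature vectors $\Phi(\cdot)$. Each derivative term adds at most three to the rank. Thus $T_1$ and $T_3$ have rank at most $(2S+3)M'$.

For $t\le M'$ we also have $b_t=D(y_{j^*-1})^\top u_t$. Hence $\sum_{t\le M'}b_tb_t^\top\preceq\xi'(1/2)I$, which gives

$$
\|T\|_F^2\le\xi'(1/2)\sum_{t\le M'}(1-\eta_t).
$$

The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\,\|A\|_F^2$ now gives

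$$
\Big(\sum_{t\le M'}\eta_t\Big)^2\le C\,S\,M'\sum_{t\le M'}(1-\eta_t).
$$

This implies (14), with $c\in(0,1/2]$ depending only on $\xi$.

Let $Z_1$ and $Z_2$ be the sums of $\Delta_j\xi'(q_{j-1})$ over $j\le j^*$ and $j>j^*$ respectively. Then $Z_1+Z_2\le\xi(1)-\xi(0)$ and $Z_2\le\xi(1)-\xi(1/2)$. By Cauchy–Schwarz and (14), the value of the plan is at most

$$
\sqrt{(1-c/S)Z_1M'/n}+\sqrt{Z_2(M-M')/n}.
$$

By Cauchy–Schwarz again, its square is at most

$$
\alpha\big[(1-c/S)Z_1+Z_2\big]\le\alpha\Big[\xi(1)-\xi(0)-\frac cS\big(\xi(1/2)-\xi(0)\big)\Big].
$$

Corollary 1(a) completes the proof. ∎
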